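# Beating Input Poisoning Undetected in Locally Private Range Queries Takes $\tilde\Theta(\sqrt n)$ Real Records in the Worst Case

Claude

*Autonomous unpublished manuscript*

### Abstract

Liao et al. poison range query protocols under local differential privacy (LDP) without knowing the real data, and their adaptive attacks evade two specific detectors. We ask how much an attacker must know to evade every detector. There are $n$ users, a fixed fraction $\rho$ of them fake, and the privacy budget $\epsilon$ is fixed. Real values are i.i.d. The attacker holds $k$ records from the same distribution but does not see the real users' reports.

We give an attack with $k=O(\sqrt n\ln^{3/2}n)$ that is statistically indistinguishable from an honest execution. It works for every sequentially interactive $\epsilon$-LDP protocol, finite domain and data distribution. Until the response saturates, it multiplies the gain of input poisoning by any constant below $e^\epsilon/(e^\epsilon-1)$, which is optimal in this generality.

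Conversely, we show that one layer of unary encoding, with a test on Norm-Sub, limits every attacker with $k=o(\sqrt{n\ln n})$. On most distributions in an explicit near-uniform family, the attacker is either detected or gains at most an arbitrarily small constant more than input poisoning. **Thus, in the worst case, $\sqrt n$ records are necessary and sufficient, up to logarithmic factors, for crafted reports to be both undetectable and more effective than false inputs.**

## 1 Introduction

LDP lets a server estimate the fraction of users in a range without learning any user's value. Fake users can distort this estimate in two ways. In *input poisoning*, they run the protocol correctly on false values, so each has the influence of one real user. In *output poisoning*, they craft their reports directly and can have much more.

Liao et al. [1] design output poisoning attacks on the range query protocols AHEAD [2] and HDG [3], and measure 5–10 times the influence of a real user. Their attacker does not know the real data and treats it as uniform. They then propose two detectors and adapt the attacks to pass them. This raises the question of how far such attacks can be improved: can they be made to pass all detectors, and what must the attacker know?

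There are three challenges.

- To beat input poisoning, the attacker must remove real mass from outside the target. Removing mass that is not there leaves a negative frequency.
- With $\sqrt n$ records, the attacker knows a range frequency only to within about $n^{-1/4}$. The server can measure it to within $n^{-1/2}$.
- Each record must serve many fake users, and the server may look for traces of this reuse.

Our contributions, for fixed $\epsilon,\rho$ and large $n$, are as follows.

- **An undetectable attack (Theorem 1).** With $O(\sqrt n\ln^{3/2}n)$ records, a fraction $\rho$ of fake users imitates an honest population in which a fraction $\alpha$ has moved to the target. Against every sequentially interactive protocol, $\alpha$ can be any constant with $\rho<\alpha<\min\{1,\rho e^\epsilon/(e^\epsilon-1)\}$. The record bound does not depend on the domain size or dimension.
- **Nearly full concentration (Theorem 1).** Against unary encoding or fully random local hashing, any constant $\alpha\in(\rho,1)$ is possible, provided that the data and the target are spread over many cells.
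- **A lower bound (Theorem 2).** For one simple protocol and worst-case data, beating input poisoning undetected by a fixed margin takes $\Omega(\sqrt{n\ln n})$ records.
- **A matching adaptive attack (Theorem 3).** For that protocol and data, $O(\sqrt{n\ln n})$ records suffice.

For arbitrary protocols, a factor of $\ln n$ remains between our bounds. The results are asymptotic, and we report no experiments.

## 2 Related Work

**Data Poisoning Attack.** Cao et al. [4] introduced targeted attacks on frequency oracles. The work closest to Theorem 1 is that of Cheu, Smith and Ullman [5]. They make an attacked execution of any non-interactive protocol resemble an honest execution on other data, and we borrow this notion of stealth. Their attacks are built for particular data distributions known to the attacker. Later minimax bounds [6] also let the attacker know the distribution. Our attack works for every distribution from samples alone.

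The survey [7] distinguishes attackers with zero, partial and full knowledge. We know of no earlier bound on the number of records that undetectable LDP poisoning requires.

**Defense to Data Poisoning Attack.** Li et al. [8] test whether the reports could have come from a valid input distribution. They observe experimentally that attacks passing their test are little better than input poisoning. A detector in [9] checks whether the large estimated counts add up to too much, and our test is a close relative of it. What is new in Theorem 2 is the guarantee against all attackers with few records. Theorem 1 shows that no detector can extend this guarantee much further.

**Techniques.** Moment matching with Chebyshev polynomials is a standard method for statistical lower bounds [10, 11], and our hybrid argument follows Lindeberg's replacement method. Here one of the two matched priors must be sampled by an attacker who does not know the data distribution. The goal resembles sample amplification [12], but we may imitate a random nearby distribution instead of the original one.

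## 3 Background

### 3.1 LDP and Range Queries

Values lie in a finite domain $\mathcal X=[c]^d$, and a range is a product of intervals. A randomizer $R$ with a finite output set is $\epsilon$-LDP if $R(y\mid x)\le e^\epsilon R(y\mid x')$ for all $x,x',y$.

A *protocol* is sequentially interactive. The server contacts each user once and assigns an $\epsilon$-LDP randomizer, which may depend on the server's coins and on earlier reports. The server's *view* consists of its coins and all reports. From the view it computes a *response* to each range, and it may raise an alarm. AHEAD and HDG have this form.

### 3.2 Frequency Estimation

Two standard randomizers [13] encode the cell of a partition that contains the user's value.

**Optimal Unary Encoding (OUE).** The user sends one independent bit per cell. The bit is 1 with probability $p=1/2$ for the user's cell and $q=1/(e^\epsilon+1)$ for the others. From reports $B_1,\dots,B_n$, the server estimates
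$$\hat f_x=\frac1n\sum_{i=1}^n\frac{B_i[x]-q}{p-q}.$$

**Optimal Local Hash (OLH).** The user draws a hash function $h$ from cells to $[g]$ and sends $(h,y)$. The hash of the user's cell is $e^\epsilon$ times as likely to be sent as any other key $y$. We call OLH *fully random* if $h$ is uniform over all functions.

### 3.3 Norm-Sub

Norm-Sub [14] returns $\tilde f_x=\max(\hat f_x-\delta,0)$, where $\delta$ makes the entries sum to 1.

## 4 Threat Model

**Attack Knowledge and Capability.** Of the $n$ users, $M=\rho n$ are fake, at uniformly random positions hidden from the server. Real users hold i.i.d. values from an unknown distribution $P$. The attacker knows $n$, $M$ and the protocol, and holds $k$ further i.i.d. samples from $P$, called *records*. It coordinates the fake users and may send arbitrary reports. It does not see the real users' reports. The attacks of [1] have $k=0$.

**Attack Goal.** The attacker chooses a target range $q_t$ and a distribution $T$ supported on it. Write $P_\alpha=(1-\alpha)P+\alpha T$. Input poisoning moves the response to about $P_\rho(q_t)=(1-\rho)P(q_t)+\rho$. The attacker wants the same effect with some $\alpha>\rho$.

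**Definition 1.** An attack is *$\alpha$-stealthy* on $P$ if there is a random probability distribution $Q$ on $\mathcal X$ with two properties.

1. The attacked view is within total variation distance $O(1/n)$ of the view obtained by drawing $Q$ and then running $n$ honest users with i.i.d. values from $Q$.
2. For each fixed $S\subseteq\mathcal X$, we have $|Q(S)-P_\alpha(S)|\le n^{-1/5}$ with probability $1-O(1/n)$.

This definition covers every detector and every post-processing method. Suppose that, on every honest distribution, the protocol raises no alarm and answers $q_t$ within $\eta$ with probability at least $1-\beta$. Under an $\alpha$-stealthy attack, with probability at least $1-\beta-O(1/n)$, it raises no alarm and its response is at least
$$P(q_t)+\alpha\,(1-P(q_t))-\eta-n^{-1/5}.$$
Up to these errors, the *efficiency* of [1], which is the gain divided by $\rho$, is $\alpha/\rho$ times that of input poisoning.

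## 5 Attacks

### 5.1 Strawman Methods

For a signed measure $\mu$ on $\mathcal X$, write $R\mu(y)=\sum_x\mu(x)R(y\mid x)$. We call $\mu$ a *pseudo-input* if its total mass is 1. A fake user can report from $R\mu$ whenever this vector is nonnegative, even if $\mu$ has negative entries. Let $\mathbf 1_x$ denote the point mass at $x$.

One strawman gives each fake user a fresh record $x$ and the pseudo-input $(1+b)T-b\mathbf 1_x$, for a small $b>0$. Averaged over $x$, this subtracts an exact multiple of $P$, but it consumes $\Theta(n)$ records.

Another strawman learns a lower bound on each $P(x)$ and subtracts only that much. It uses $\tilde O(|\mathcal X|)$ records, which is too many for large or multidimensional domains.

### 5.2 Main Idea

Our fake users share one pseudo-input. It places a small negative weight $-u$ on each of many records, which we call *anti-records*. An honest population cannot contain negative weights, so the attacker also places positive weights on some further records, called *decoys*.

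The decoy weights are chosen so that the fluctuations of the pseudo-input match, up to order $L=\Theta(\ln n)$, those of a random population with only positive weights. LDP prevents the server from detecting the higher orders as long as all weights are at most $W=\Theta(\sqrt{L/n})$.

Chebyshev interpolation on $[0,W]$ extrapolates to $-u$ at small cost when $u$ is a small multiple of $W/L^2$. Removing a constant mass therefore takes about $L^2/W=\Theta(\sqrt n\ln^{3/2}n)$ records.

### 5.3 Attacking Every Protocol

Call a protocol *spread* for $(P,T)$ if there is a fixed list of at most $n$ partitions of $\mathcal X$ such that:

- every randomizer is OUE or fully random OLH on one of these partitions;
- every cell has mass at most $1/\ln^2 n$ under both $P$ and $T$.

**Theorem 1.** *Fix $\epsilon>0$ and $0<\rho<\alpha<1$. For all large $n$, Algorithm 1 uses $O(\sqrt n\ln^{3/2}n)$ records and is $\alpha$-stealthy in each of the following cases.*

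*(i) We have $\alpha<\rho e^\epsilon/(e^\epsilon-1)$. The protocol, $P$ and $T$ are arbitrary.*

*(ii) The protocol is spread for $(P,T)$.*

*The implied constants and the required size of $n$ depend only on $\epsilon,\rho,\alpha$.*

The proof is in Appendices A and B.

**Algorithm.** Choose a constant $\xi\in(0,1/6]$ so small that
$$A:=\frac{1+3\xi}{1-3\xi}(\alpha-\rho)+\xi$$
satisfies $A<1-\rho$. In case (i), also require $A<\rho/(e^\epsilon-1)$. Set
$$\rho'=\rho-\sqrt{\tfrac{\ln n}{n}},\qquad \kappa=\tfrac12(1-\rho)e^{-\epsilon},\qquad \chi=\frac{e^\epsilon-1}{\sqrt\kappa},$$
$$L=\lceil4\ln n\rceil,\qquad W=\frac1\chi\sqrt{\frac{L}{8n}},\qquad u=\frac{\xi W}{L^2},\qquad m=n^3.$$
For $0\le j\le L$, define the Chebyshev nodes and their Lagrange weights at $-u$:
$$w_j=W\sin^2\frac{j\pi}{2L},\qquad \ell_j=\prod_{i\ne j}\frac{-u-w_i}{w_j-w_i}.$$
Finally, let $\theta=\sum_{j\ge2\text{ even}}\ell_j$ and $a=(\alpha-\rho')/(1-\theta)$.

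> **Algorithm 1: Attack with Records**
>
> **Build.** Draw independent signed measures $Y_1,\dots,Y_m$. Each equals
> - $-u(\mathbf 1_x-T)$ with probability $a/(mu)$;
> - $w_j(\mathbf 1_x-T)$ with probability $a\ell_j/(mw_j)$, for each even $j\ge2$;
> - $0$ otherwise.
>
> Here $x$ is a fresh record, used only if the step is nonzero. Set $\mu=T+\frac1{\rho'}\sum_iY_i$.
>
> **Play $\mu$.** Draw $M'\sim\mathrm{Bin}(n,\rho')$ and activate $M'$ random fake users. An active user who is assigned $R$ reports from the normalized positive part of $R\mu$. Every other fake user runs $R$ honestly on a fresh record.
>
> Give up if Build needs more than $2a/u$ records, or if $M-M'\notin[0,2\sqrt{n\ln n}]$.

**Practical Considerations.** Case (i) applies to AHEAD and HDG without modification. Case (ii) applies to a single OUE layer, or to HDG with fully random hashing, when the cells are light enough. It does not cover AHEAD, whose top layers have few cells.

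The limit on $\alpha$ in case (i) cannot be raised, even for an attacker who knows $P$. Suppose the server asks for randomized response on the bit $[x\in q_t]$. Each debiased report is at most $e^\epsilon/(e^\epsilon-1)$. If $P(q_t)=0$, their average is at most $\rho e^\epsilon/(e^\epsilon-1)+o(1)$ with high probability.

## 6 Defense and Adaptive Attack

### 6.1 Defense

The attacks of [1] make Norm-Sub subtract a large amount from the real frequencies. The server can check for this directly.

Fix $\gamma\in(0,1)$ and set
$$\tau=\frac1{p-q}\sqrt{\frac{\ln n}{n}},\qquad D=2\left\lfloor\frac{\gamma}{2\tau}\right\rfloor.$$

> **Algorithm 2: Audited Norm-Sub**
>
> Run OUE on the domain $[D]$ and apply Norm-Sub. Raise an alarm if $\|\tilde f-\hat f\|_\infty>\tau$. Otherwise, answer each range by summing $\tilde f$ over it.

The hard data come from the *paired family*. Split $[D]$ into adjacent pairs. In each pair, an independent fair coin makes one cell *light*, with mass $\gamma/D$, and the other *heavy*, with mass $(2-\gamma)/D$.

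Every member of this family is within $2/D$ of uniform on every range. An attacker who assumes uniform data is therefore nearly right about every query.

**Theorem 2.** *Fix $\epsilon>0$ and $\rho,\gamma\in(0,1)$. For large $n$, Algorithm 2 has the following properties.*

*(a) For every distribution, if all users are honest, then with probability at least $1-2/n$ there is no alarm and every response is within $\gamma$ of the truth.*

*(b) Let $P$ be drawn from the paired family, and consider any attack with*
$$k\le\frac{\gamma\,(p-q)}{50\ln(2/\gamma)}\sqrt{n\ln n}$$
*records. With probability $1-o(1)$ over $P$, the records and the execution, either the alarm is raised or every range $q_t$ has response at most $(1-\rho)P(q_t)+\rho+6\gamma$.*

The proof is in Appendix C. In particular, every attack with $k=0$ is here either detected or has efficiency at most $1+6\gamma/\rho$, however its users coordinate. No such statement can hold for every $P$, because an attacker who guesses $P$ correctly needs no records.

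### 6.2 Adaptive Attack

The record bound in Theorem 2 is tight up to a constant factor. Beyond it, the attacker can concentrate nearly all of the mass in the target.

**Theorem 3.** *Fix $\epsilon,\rho,\gamma$ as above and $\alpha\in(\rho,1)$. For every target with at least $\ln^2n$ cells, there is an attack on Algorithm 2 with $O(\sqrt{n\ln n})$ records and the following guarantee. For every $P$ in the paired family, with probability $1-O(1/n)$, there is no alarm and the response is at least $\alpha-\gamma$.*

The attack is the second strawman, which is affordable because $D$ is small. The proof is in Appendix D.

## 7 Conclusion

We have determined, up to a factor of $\ln n$, how many real records an attacker needs in the worst case to beat input poisoning undetected. With too few records, a test on Norm-Sub can remove almost all of the advantage of crafted reports. With $O(\sqrt n\ln^{3/2}n)$ records, the attacker keeps an advantage against every sequentially interactive protocol that is accurate on all honest distributions. Closing the logarithmic gap for arbitrary protocols remains open.

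## A Properties of Pseudo-Inputs

Throughout, $n$ is sufficiently large, and $z_+$ and $z_-$ denote the positive and negative parts of $z$. We discard outputs of probability zero. By LDP, every remaining output has positive probability under every input.

Fix an event $E$ determined by the server's view. For a real or complex measure $\nu$ on $\mathcal X$, define
$$\Phi(\nu)=\mathbb E_\omega\sum_{y_1,\dots,y_n}\mathbb 1[(\omega,y)\in E]\prod_{i=1}^nR_i\nu(y_i).$$
Here $\omega$ denotes the server's coins, and $R_i$ depends on $\omega,y_1,\dots,y_{i-1}$. The function $\Phi$ is a polynomial in $\nu$. If $\nu$ is a probability distribution, then $\Phi(\nu)$ is the probability of $E$ in an honest execution on $\nu$. Summing over $y_n$, then $y_{n-1}$, and so on gives
$$|\Phi(\nu)|\le\sup_R\|R\nu\|_1^n,\tag{1}$$
where $R$ ranges over the protocol's randomizers.

**Lemma 1.** *(i) Let $\sigma=\sigma^+-\sigma^-$, where $\sigma^+,\sigma^-$ are nonnegative with masses $1+b$ and $b\le1/(e^\epsilon-1)$. Then every $\epsilon$-LDP randomizer satisfies*
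$$R\sigma\ge\big(1-(e^\epsilon-1)b\big)e^{-\epsilon}RT\ge0.$$

*(ii) Let $R$ be OUE or fully random OLH. Let $\sigma$ have total mass at least $1/2$, with $\|\sigma\|_1=O(1)$ and $|\sigma(C)|=O(1/\ln^2n)$ for every cell $C$. Then $\sum_y(R\sigma(y))_-\le n^{-2}$.*

*Proof.* (i) Let $r=\min_xR(y\mid x)$. Then $R\sigma(y)\ge(1+b)r-be^\epsilon r$, and $r\ge e^{-\epsilon}RT(y)$.

(ii) For OUE, let $\pi$ be the law of independent Bernoulli$(q)$ bits. For OLH, let $\pi$ be uniform on hash pairs. In both cases $R(y\mid C)=\pi(y)\lambda_C(y)$, where under $\pi$ the $\lambda_C$ are independent, have mean 1 and lie in $[0,e^\epsilon]$.

Thus $R\sigma=\pi V$, where $V=\sum_C\sigma(C)\lambda_C$. We have $\mathbb E_\pi V\ge1/2$ and $\sum_C\sigma(C)^2=O(1/\ln^2n)$. Hoeffding's inequality gives $\Pr_\pi[V<0]\le e^{-\Omega(\ln^2n)}$. Since $|V|=O(1)$, we get $\mathbb E_\pi V_-\le n^{-2}$. ∎

**Lemma 2.** *Let $\mu$ be a fixed pseudo-input with $\sum_y(R\mu(y))_-\le n^{-2}$ for all of the protocol's randomizers. If the attacker plays $\mu$ as in Algorithm 1, then*
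$$\Pr[E]=\Phi\big((1-\rho')P+\rho'\mu\big)+O(1/n).$$

*Proof.* By Hoeffding's inequality, $M-M'\in[0,2\sqrt{n\ln n}]$ except with probability $2n^{-2}$. Given such an $M'$, the active users form a uniform $M'$-subset of all users. At a cost of $2n^{-2}$, we may therefore assume that each user is independently active with probability $\rho'$, and otherwise honest on a fresh sample from $P$.

Let $\nu=(1-\rho')P+\rho'\mu$. The normalized positive part of $R\mu$ is within $2n^{-2}$ of $R\mu$ in $\ell_1$. Given the server's coins and earlier reports, report $i$ thus has a law $K_i$ with $\|R_i\nu-K_i\|_1\le2n^{-2}$. Write $R_i\nu=K_i+(R_i\nu-K_i)$ and expand the product in $\Phi$. Summing as in (1) bounds the error by $(1+2n^{-2})^n-1=O(1/n)$. ∎

Call a pseudo-input $\nu$ *safe* if $\sum_y(\kappa RT(y)-R\nu(y))_+\le n^{-2}$ for all of the protocol's randomizers.

**Lemma 3.** *If $\nu$ is safe, $P'$ is a probability distribution, and $w\in\mathbb C$ has $|w|\le2W$, then $|\Phi(\nu+w(P'-T))|\le2n$.*

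*Proof.* Fix $R$. Let $B=\max(R\nu,\kappa RT)$ pointwise, and let $\Delta=R(P'-T)$. Safety gives $\|B-R\nu\|_1\le n^{-2}$, so $\sum_yB(y)\le1+n^{-2}$. Also $\sum_y\Delta(y)=0$. LDP gives $|\Delta|\le(e^\epsilon-1)RT$, and hence $\sum_y\Delta(y)^2/B(y)\le\chi^2$.

Apply $|1+z|\le1+\operatorname{Re}z+|z|^2/2$ with $z=w\Delta(y)/B(y)$. The linear terms cancel in the sum, so
$$\|R\nu+w\Delta\|_1\le n^{-2}+\sum_y|B(y)+w\Delta(y)|\le1+2n^{-2}+\tfrac12\chi^2|w|^2.$$
By (1), the value of $|\Phi|$ is at most $\exp(2/n+2n\chi^2W^2)=\exp(2/n+L/4)\le2n$. ∎

## B Proof of Theorem 1

**Step 1: The weights.** Every polynomial $G$ of degree at most $L$ satisfies
$$G(-u)=\sum_{j=0}^L\ell_jG(w_j).\tag{2}$$
In particular, $\sum_j\ell_j=1$. The product formula shows that $\ell_j$ has sign $(-1)^j$ and that $\ell_0\ge1$.

Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$. The polynomial $\mathcal T_L(1-2w/W)$ equals $(-1)^j$ at $w_j$. Using (2) and $1+2\xi/L^2\le\cosh(2\sqrt\xi/L)$, we obtain
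$$\sum_j|\ell_j|=\mathcal T_L(1+2\xi/L^2)\le\cosh(2\sqrt\xi)\le1+3\xi.$$
Hence $\sum_{j\ge1}|\ell_j|\le3\xi\le1/2$ and $a\le2$. For large $n$,
$$a\le a\ell_0\le A-n^{-1/5}.\tag{3}$$

For $j\ge1$ we have $w_j\ge W/L^2\ge u$. Each step therefore uses a record with probability at most $3a/(2mu)=o(1)$, so the algorithm is well defined. By a Chernoff bound, Build gives up with probability $n^{-\omega(1)}$. The total number of records is at most
$$2a/u+2\sqrt{n\ln n}=O(\sqrt n\ln^{3/2}n).$$

**Step 2: The honest population.** For the analysis only, draw independent $Y'_1,\dots,Y'_m$. With $x\sim P$ fresh, each equals

- $-s(P-T)$ with probability $1/2$, where $s=2a\ell_0/m$;
- $w_j(\mathbf 1_x-T)$ with probability $a|\ell_j|/(mw_j)$, for each odd $j$;
- $0$ otherwise.

Since $\sum_j\ell_j=1$, the two kinds of step have the same mean:
$$\mathbb EY_i=\mathbb EY'_i=\frac{a(1-\theta)}m(T-P)=\frac{\alpha-\rho'}m(T-P).$$
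For $0\le t\le m$, define the hybrid
$$\nu_t=(1-\rho')P+\rho'T+\sum_{i\le t}Y_i+\sum_{i>t}Y'_i.$$
Every hybrid has mean $P_\alpha$, and $\nu_m=(1-\rho')P+\rho'\mu$. Let $Q=\nu_0$ if $\nu_0$ is nonnegative, and $Q=P_\alpha$ otherwise.

**Step 3: Hybrids are safe with high probability.** Let $\nu$ be a hybrid, possibly with one step omitted. Collecting terms gives
$$\nu=(1-\rho'-b_0)P+U^+-U^-+b_TT.$$
Here $b_0$ is $s$ times the number of steps $-s(P-T)$. The nonnegative measures $U^+$ and $U^-$ collect the positively and negatively weighted point masses, and have total masses $b^+$ and $b^-$. Finally, $b_T=\rho'+b_0+b^--b^+$. We have
$$\mathbb Eb_0\le a\ell_0,\qquad \mathbb EU^-\le aP,\qquad \mathbb EU^+\le3\xi aP\le P,\qquad \mathbb Eb_T=\alpha-O(1/m).$$

Fix $S\subseteq\mathcal X$. Up to an additive constant, each of $b_0$, $b_T$, $U^\pm(S)$ and $\nu(S)$ is a sum of independent terms bounded by $W$. Their expected absolute values sum to $O(1)$, so the variance is $O(W)$. By Bernstein's inequality, a deviation from the mean of more than $n^{-1/5}$ has probability at most
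$$2\exp\big(-\Omega(n^{-2/5}/W)\big)=n^{-\omega(1)}.\tag{4}$$

Call $\nu$ *regular* if $b_0,b^-\le A$, $b^+\le2$ and $0\le b_T\le1$. In case (ii), also require $(U^++U^-)(C)\le7/\ln^2n$ for every cell $C$.

By (3) and (4), the first conditions fail with probability $n^{-\omega(1)}$. For the cell condition, greedily merge the cells of each partition into at most $\ln^2n+1$ groups of $P$-mass at most $2/\ln^2n$. Each group has expected $(U^++U^-)$-mass at most $6/\ln^2n$. Apply (4) and a union bound over groups and partitions. Thus $\nu$ is regular except with probability $n^{-\omega(1)}$.

Regularity has three consequences.

- *A regular $\nu$ is safe.* In case (i), Lemma 1(i) with $b=b^-\le A$ gives $R\nu\ge(1-\rho)e^{-\epsilon}RT$. In case (ii), apply Lemma 1(ii) to $\nu-\kappa T$.
- *If $\nu_m$ is regular, then Lemma 2 applies to $\mu$.* Indeed, $\mu=(U^+-U^-+b_TT)/\rho'$. In case (i), $b^-/\rho'\le1/(e^\epsilon-1)$ for large $n$, so Lemma 1(i) applies. In case (ii), Lemma 1(ii) applies.
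- *If $\nu_0$ is regular, then $Q=\nu_0$.* Here $U^-=0$ and $b_0\le A<1-\rho'$, so $\nu_0$ is nonnegative.

The last consequence and (4) prove property 2 of Definition 1.

**Step 4: Replacing one step.** We claim that every fixed safe $\nu$ satisfies
$$|\mathbb E\Phi(\nu+Y_i)-\mathbb E\Phi(\nu+Y'_i)|=O\big(1/(mn)\big).\tag{5}$$
Define the polynomials
$$\varphi(w)=\mathbb E_{x\sim P}\,\Phi(\nu+w(\mathbf 1_x-T)),\qquad \psi(w)=\Phi(\nu+w(P-T)).$$
They agree at 0. They also have the same derivative at 0, because a directional derivative is linear in the direction. By Lemma 3 and Cauchy's estimate, the coefficient of $w^r$ in either polynomial has modulus at most $2n(2W)^{-r}$.

Let $G(w)=(\varphi(w)-\varphi(0))/w$, a polynomial with $G(0)=\psi'(0)$. From the definitions of the steps,
$$\mathbb E\Phi(\nu+Y_i)-\Phi(\nu)=\frac am\Big[-G(-u)+\sum_{j\ge2\text{ even}}\ell_jG(w_j)\Big],$$
$$\mathbb E\Phi(\nu+Y'_i)-\Phi(\nu)=\frac am\Big[-\ell_0G(0)-\sum_{j\text{ odd}}\ell_jG(w_j)\Big]+O\Big(\frac{ns^2}{W^2}\Big).$$
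The last term accounts for the terms of $\psi(-s)$ of degree at least 2. Since $s=O(1/m)$ and $W^{-2}=O(n)$, it is $O(n^2/m^2)=O(1/(mn))$. The remaining difference between the two lines is
$$\frac am\Big[\sum_{j=0}^L\ell_jG(w_j)-G(-u)\Big].$$
By (2), the terms of $G$ of degree at most $L$ contribute zero. On $[-W,W]$, the other terms have total modulus at most
$$\sum_{r\ge L+2}2n(2W)^{-r}W^{r-1}=\frac{n2^{-L}}W=O(1/n),$$
because $2^{-L}\le n^{-2.7}$. As $a$ and $\sum_j|\ell_j|$ are bounded, (5) follows.

**Step 5: Summing over steps.** Let $F$ be $\Phi$ clipped to $[-2n,2n]$. To compare $\nu_{t-1}$ with $\nu_t$, condition on all steps other than $t$, and let $\nu$ be the hybrid with step $t$ omitted.

If $\nu$ is regular, then Lemma 3 shows that no clipping occurs at $\nu+Y_t$ or $\nu+Y'_t$, so (5) applies to $F$. Otherwise the difference is at most $4n$. Therefore
$$|\mathbb EF(\nu_m)-\mathbb EF(\nu_0)|\le m\Big(O\big(\tfrac1{mn}\big)+4n\cdot n^{-\omega(1)}\Big)=O(1/n).$$

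By Step 3 and Lemmas 2 and 3, $\mathbb EF(\nu_m)$ is within $O(1/n)$ of the probability of $E$ under attack. Likewise, $\mathbb EF(\nu_0)$ is within $n^{-\omega(1)}$ of its probability in an honest execution on the random distribution $Q$. These bounds are uniform in $E$, which proves property 1. ∎

## C Proof of Theorem 2

Let $r_x$ be the real users' contribution to $\hat f_x$. Its mean is $(1-\rho)P(x)$, where we take $\rho=0$ in part (a). By Hoeffding's inequality and a union bound over $D\le n$ cells, with probability at least $1-2/n$,
$$|r_x-(1-\rho)P(x)|\le\tau\quad\text{for all }x.\tag{6}$$

**Part (a).** Under (6),
$$\sum_x(\hat f_x-\tau)_+\le1\le\sum_x(\hat f_x+\tau)_+,$$
so the Norm-Sub threshold has $|\delta|\le\tau$. An entry with $\hat f_x\ge\delta$ moves by $|\delta|$. Any other entry lies in $[-\tau,\tau]$ and moves to 0. Hence there is no alarm, and $\|\tilde f-P\|_\infty\le2\tau$. Both vectors are probability distributions, so they differ on any set by at most $\frac12\|\tilde f-P\|_1\le D\tau\le\gamma$.

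**Part (b).** Put $\lambda=\gamma/D\ge\tau$. Let $b_x=\hat f_x-r_x$ be the fake users' contribution, and let
$$H=\{x:b_x<-3\lambda\}.$$
The set $H$ is determined by the records, the attacker's coins and the positions of the fake users.

Suppose that (6) holds and no alarm is raised. Then $H$ contains no light cell. Indeed, such a cell would have $\hat f_x<\lambda+\tau-3\lambda\le-\tau$, while $\tilde f_x\ge0$. Moreover, every $x\notin H$ satisfies
$$\tilde f_x\ge\hat f_x-\tau\ge(1-\rho)P(x)-5\lambda.$$
For every range $q_t$, it follows that
$$\tilde f(q_t)\le1-\sum_{x\notin q_t\cup H}\tilde f_x\le(1-\rho)P(q_t)+\rho+5\gamma+P(H).$$
It remains to show that, with probability $1-o(1)$, either $H$ contains a light cell or $P(H)\le\gamma$.

Let $Z_x$ be the number of records in cell $x$. Set $z=\lceil\ln n/(4\ln(2/\gamma))\rceil$, and call $x$ *rare* if $Z_x<z$.

*Cells that are not rare.* Since $16e<50$, the bound on $k$ gives $k\le Dz/(4e)$ for large $n$. Thus
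$$\Pr[Z_x\ge z\mid P]\le\binom kz\Big(\frac2D\Big)^z\le\Big(\frac{2ek}{Dz}\Big)^z\le2^{-z}.$$
The expected $P$-mass of these cells is at most $2^{-z}=o(1)$. By Markov's inequality, their mass is at most $\gamma/2$ with probability $1-o(1)$.

*Rare cells.* Condition on the records, the attacker's coins and the positions, which fixes $H$. The likelihood of the records factors over the pairs, so the orientations of the pairs remain independent. If $x$ is rare and has partner $x'$, the posterior odds that $x$ is light are
$$\Big(\frac\gamma{2-\gamma}\Big)^{Z_x-Z_{x'}}\ge\Big(\frac\gamma2\Big)^{z-1}\ge n^{-1/4}.$$
Hence $x$ is light with probability at least $n^{-1/4}/2$.

If $H$ contains at least $n^{1/3}$ rare cells, then it contains at least $n^{1/3}/2$ of them in distinct pairs. The probability that none is light is at most $\exp(-n^{1/12}/4)=o(1)$. Otherwise, the rare cells of $H$ have total mass at most $2n^{1/3}/D\le\gamma/2$. Combining the two kinds of cell completes the proof. ∎

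## D Proof of Theorem 3

Choose a constant $\zeta\in(0,1/2)$ with $(\alpha-\rho)/(1-2\zeta)<1-\rho$. Take $k_0=\lceil2D\ln n/\zeta^2\rceil=O(\sqrt{n\ln n})$ records, with counts $Z_x$, and put
$$J(x)=\Big((1-\zeta)\frac{Z_x}{k_0}-\frac\zeta D\Big)_+.$$
The total mass of $J$ is at least $1-2\zeta$.

We have $\mathbb Ee^{\zeta Z_x}\le\exp(k_0P(x)(e^\zeta-1))$ and $e^\zeta-1\le\zeta/(1-\zeta)$. Markov's inequality therefore gives
$$\Pr[J(x)>P(x)]\le e^{-k_0\zeta^2/D}\le n^{-2}.$$
Thus $J\le P$ pointwise, except with probability $1/n$. Assume that this holds.

Let $U$ be $J$ rescaled to mass $\alpha-\rho'$. By the choice of $\zeta$, we have $U\le(1-\rho')P$ for large $n$. Let $T$ be uniform on $q_t$. The attacker plays $\mu=(\alpha T-U)/\rho'$, which takes at most $2\sqrt{n\ln n}$ further records.

The pseudo-input $\mu$ has $\|\mu\|_1=O(1)$, and its entries are $O(1/\ln^2n)$ in absolute value. By Lemmas 1(ii) and 2, the view is within total variation distance $O(1/n)$ of an honest execution on
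$$Q=(1-\rho')P-U+\alpha T.$$
This is a probability distribution with $Q(q_t)\ge\alpha$. Applying Theorem 2(a) to $Q$ finishes the proof. ∎
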